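# Variable Selection and Efficient Estimation for Partially Linear Models with Measurement Errors of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang and Li showed that nonconvex penalized least squares in a partially linear measurement error model behaves like the oracle estimate, which is the corrected least squares fit to the true submodel. We show that the oracle estimate can be improved, and we determine by how much. The measurement error is independent of the other variables and has a known covariance matrix, but its distribution is unknown. Assuming eight moments, a Lipschitz baseline function and regularity of the design and the error variance, we construct an asymptotically normal estimate that selects the true model. For a fixed number of covariates, its covariance never exceeds that of the oracle, and the ratio of the variances can be arbitrarily small. This covariance is the exact local asymptotic minimax bound over total variation neighborhoods. The lower bound requires finite moments of all orders, a conditional density, a nonvanishing conditional characteristic function, and an active covariate measured with error. Selection consistency, normality and the coordinatewise comparison with the oracle persist when the log-dimension and the sparsity grow as a small power of the sample size, under conditions on the signal strength and on the smoothness of the covariate means.

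**Key Words and Phrases:** Characteristic function; Errors in variables; Estimating equation; Local asymptotic minimax; Oracle property; Semiparametric efficiency

**Short title:** Efficient Estimation for Measurement Error Data

## 1 Introduction

Covariates are often recorded with error, and a regression that ignores the error is biased (Fuller, 1987). We study the partially linear measurement error model

$$
Y=X^{\mathrm T}\beta+\nu(Z)+\varepsilon,\qquad W=X+U. \tag{1}
$$

The data are $n$ independent copies of $O=(Y,W,Z)$. The covariate $X$ is $d$-dimensional, $\nu$ is unknown, and $E(\varepsilon|X,Z)=0$. The error $U$ is independent of $(X,Z,\varepsilon)$ and has mean zero and known covariance $\Sigma_{uu}$. No distribution is specified for $X$, $\varepsilon$ or $U$.

The standard estimate subtracts $\Sigma_{uu}$ from the covariance of the partial residuals of $W$ (Liang, Härdle and Carroll, 1999). A small calculation shows that this leaves information unused. Let $d=1$, and let a tilde denote centering at the conditional mean given $Z$. Then $E\{\widetilde W^2(\widetilde Y-\widetilde W\beta)|Z\}=-\beta EU^3$. The right side is unknown, but it does not depend on $Z$. For any bounded $h(Z)$ with mean zero, therefore,

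$$
E\{h(Z)\widetilde W^2(\widetilde Y-\widetilde Wb)\}=(\beta-b)E\{h(Z)\widetilde X^3\}.
$$

This equation carries information about $\beta$ whenever the third central moment of $X$ changes with $Z$. Our aim is to find enough such equations to exhaust the information in model (1), and to combine them optimally after selecting variables.

Variable selection in model (1) was studied by Liang and Li (n.d., 2009). Theorem 1 of the former paper shows, for fixed $d$, that corrected least squares with the SCAD penalty (Fan and Li, 2001) has a local solution with the limiting distribution of the oracle estimate. Ma and Li (2010) obtained oracle properties in more general measurement error models. For linear models with $d>n$, error bounds were given by Loh and Wainwright (2012), Belloni, Rosenbaum and Tsybakov (2017), and Datta and Zou (2017). Loh and Wainwright (2017) gave conditions under which the unique stationary point equals the oracle estimate. Belloni, Chernozhukov and Kaul (2017) and Li, Li and Ma (2021) developed inference from corrected scores, and Li, Jia and Song (2026) treated screening in model (1). The high-dimensional procedures all rest on corrected second moments.

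Efficiency has mostly been studied with a parametric distribution for $U$. Bickel and Ritov (1987) constructed efficient estimates under normal errors. Ma and Carroll (2006) and Garcia and Ma (2017) constructed locally efficient estimates in broader regression models. Chen, Gu and Kwon (2025) showed that the classical correction is efficient for a best linear predictor under normal measurement error. We are not aware of an attainable bound for model (1) when the distribution of $U$ is unknown.

Several ingredients of our estimate are known. Equations attached to zero coefficients can improve the estimation of the others (Breusch et al., 1999; Tang and Leng, 2010). Variation in the distribution of a mismeasured covariate with other regressors was used for identification by Lewbel (2012) and by Ben-Moshe, D'Haultfœuille and Lewbel (2017). Characteristic function identities are a standard tool for these models (Schennach, 2004). Optimal weighting of many equations goes back to Hansen (1982) and Carrasco and Florens (2000). Our main contribution is to prove that one explicit family of equations contains all the information, in the local minimax sense, and that a single estimate attains the resulting bound without estimating the distribution of $U$.

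Section 2 presents the estimate and its sampling properties. Section 3 gives the minimax bound, and Section 4 quantifies the gain in two examples. Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Variable selection and estimation

### 2.1 Estimating equations

Let $S=\{j:\beta_j\ne0\}$ and $s=|S|\ge1$. Put

$$
e=\varepsilon-U^{\mathrm T}\beta,\qquad g=\widetilde We+\Sigma_{uu}\beta,\qquad \Sigma=E\widetilde X\widetilde X^{\mathrm T},\qquad \Omega=Egg^{\mathrm T}.
$$

The corrected normal equations state that $Eg=0$. The oracle estimate uses the $s$ equations indexed by $S$. Its asymptotic covariance, and that of the best combination of all $d$ equations, are

$$
V_{\rm or}=\Sigma_{SS}^{-1}\Omega_{SS}\Sigma_{SS}^{-1},\qquad V_{\rm lin}=(\Sigma_{S\cdot}\Omega^{-1}\Sigma_{\cdot S})^{-1}.
$$

The matrix $V_{\rm or}$ is the covariance in Liang and Li's theorem for the SCAD penalty.

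Let $T$ consist of $Z$ and any covariates measured without error. A *frequency* is a vector $t\in\mathbb R^d$ that vanishes on the error-free coordinates. For a set $A$ of values of $T$, define

$$
f_A=1_A(T)\exp(it^{\mathrm T}W),\qquad \varphi_A=Ef_A,\qquad C_A=E(f_Ae).
$$

With $p_A=E\{1_A(T)\exp(it^{\mathrm T}X)\}$, independence gives

$$
\varphi_A=p_AE\exp(it^{\mathrm T}U),\qquad E(f_AU)=p_AE\{U\exp(it^{\mathrm T}U)\},\qquad C_A=-\beta^{\mathrm T}E(f_AU). \tag{2}
$$

The distribution of $U$ cancels when two sets are compared at the same frequency:

$$
C_A\varphi_B-C_B\varphi_A=0. \tag{3}
$$

The sample version of (3) will have influence function

$$
\psi_{A,B,t}=(\varphi_B\widetilde f_A-\varphi_A\widetilde f_B)e+C_Af_B-C_Bf_A. \tag{4}
$$

We use a countable collection of these equations. Let $\mathbb G_k=2^{-k}\mathbb Z\cap[-k,k]$. The equations of *order* $k$ use frequencies with at most $k$ nonzero entries, all in $\mathbb G_k$. They use sets of the form $\{T_j\le c_j,\ j\in J\}$ with $|J|\le k$ and $c_j\in\mathbb G_k$, where $J$ may be empty.

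Let $\mathcal H$ be the closed linear span in $L_2$ of $g_1,\dots,g_d$ and of the real and imaginary parts of the functions (4) of all orders. Write $\sigma^2(X,Z)=\operatorname{var}(\varepsilon|X,Z)$, and define

$$
\ell_0=\varepsilon X_S/\sigma^2(X,Z),\qquad \ell=\text{the projection of }\ell_0\text{ on }\mathcal H,\qquad V=(E\ell\ell^{\mathrm T})^{-1}. \tag{5}
$$

### 2.2 The procedure

Take $Z$ to lie in $[0,1]$, and divide this interval into $K=\lceil n^{2/3}\rceil$ equal cells. For a subsample $I$, let $\mathbb P_I$ denote the average over $I$, and let $n_c$ be the number of its members in cell $c$. For functions $f$ and $r$ of $O$, set

$$
\widehat C_I(f,r)=\frac1{|I|}\sum_{c:\,n_c\ge2}\frac{n_c}{n_c-1}\sum_{i\in c}(f_i-\bar f_c)(r_i-\bar r_c).
$$

Choose an integer $k=k_n$ with $1\le k\le\log n$. Let $M_I(b)$ be the vector formed by

$$
\widehat C_I(W_j,Y-W^{\mathrm T}b)+(\Sigma_{uu}b)_j,\qquad j=1,\dots,d, \tag{6}
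$$

and by the real and imaginary parts of

$$
\widehat C_I(f_A,Y-W^{\mathrm T}b)\,\mathbb P_If_B-\widehat C_I(f_B,Y-W^{\mathrm T}b)\,\mathbb P_If_A \tag{7}
$$

for all equations of order $k$. This vector is affine in $b$. Let $I_1$ be the first $\lfloor n/\log n\rfloor$ observations, let $I_2$ be the rest, and put $R=n^{1/100}$.

*Step 1 (selection).* Minimize $\|b\|_1$ subject to the full-sample quantities (6) being at most $n^{-1/4}$ in absolute value. Let $\widehat S$ contain the coordinates of the solution whose absolute value exceeds $n^{-1/5}$. This is a version of the selector of Rosenbaum and Tsybakov (2013). In the remaining steps, $b$ is supported on $\widehat S$.

*Step 2 (weights).* On $I_1$, set the quantities (6) with $j\in\widehat S$ to zero, and call the solution $\check\beta$. Let $\widehat G_I=-\partial M_I/\partial b_{\widehat S}^{\mathrm T}$. Estimate the functions $g_j$ and (4) on $I_1$ by the following substitutions: cell means for conditional means, $\check\beta$ for $\beta$, the cell-centered $Y-W^{\mathrm T}\check\beta$ for $e$, and the factors in (7) at $\check\beta$ for $C_A$ and $\varphi_A$. Let $\widehat\Omega$ be the second moment matrix of the resulting real vector over $I_1$. For a unit vector $a$, let $\widehat w$ attain

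$$
\widehat v_a=\min\{w^{\mathrm T}\widehat\Omega w:\ \widehat G_{I_1}^{\mathrm T}w=a,\ \|w\|_1\le R\}. \tag{8}
$$

*Step 3 (estimation).* Estimate $a^{\mathrm T}\beta_{\widehat S}$ by

$$
\widehat\beta_a=a^{\mathrm T}\check\beta_{\widehat S}+\widehat w^{\mathrm T}M_{I_2}(\check\beta).
$$

Taking coordinate vectors for $a$ defines $\widehat\beta_j$ for $j\in\widehat S$. The other coordinates of $\widehat\beta$ are zero. If a step has no solution, the estimate may be defined arbitrarily.

### 2.3 Sampling properties

We begin with the setting of Liang and Li, in which the distribution does not change with $n$.

**Theorem 1** *Let $d$ and the distribution be fixed. Suppose that conditions (a)–(e) in the Appendix hold with a constant $L$, and that $k_n\to\infty$. Then:*

*(A)* (**Sparsity**) *$P(\widehat S=S)\to1$.*

*(B)* (**Asymptotic normality**)
$$
\sqrt n(\widehat\beta_S-\beta_S)=n^{-1/2}\sum_{i=1}^nV\ell(O_i)+o_p(1)\xrightarrow{D}N(0,V),
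$$
*and $\widehat v_a\to a^{\mathrm T}Va$ in probability.*

*(C)* (**Comparison with the oracle**) *$0<V\le V_{\rm lin}\le V_{\rm or}$ in the matrix ordering.*

Section 4 shows that each of the last two inequalities can be strict. Theorem 1 needs no smoothness of $E(X|Z)$ or of any density. It does assume more moments than Liang and Li do, as well as bounds on the conditional variance of $\varepsilon$.

We next let the distribution change with $n$, so that $d$ may be much larger than $n$.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Suppose that conditions (a)–(d) hold with $L=L_n\le n^{c_0}$, and that $\min_{j\in S}|\beta_j|\ge2n^{-1/5}$. Let $a=a_n$ be nonrandom unit vectors in $\mathbb R^s$.*

*(A) $P(\widehat S=S)\to1$ and $(n/\widehat v_a)^{1/2}(\widehat\beta_a-a^{\mathrm T}\beta_S)\xrightarrow{D}N(0,1)$.*

*(B) If every $E(X_j|Z=\cdot)$ is Lipschitz with constant $L$, then*
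$$
\begin{aligned}
\widehat v_a&\le\{1+o_p(1)\}\min\{w^{\mathrm T}\Omega w:\ w\in\mathbb R^d,\ \Sigma_{S\cdot}w=a,\ \|w\|_1\le R/4\}\\
&\le\{1+o_p(1)\}\,a^{\mathrm T}V_{\rm or}a .
\end{aligned}
$$

### 2.4 Remarks on implementation

The proofs use Step 1 only through $P(\widehat S=S)\to1$. Any consistent selector, including SCAD, may replace it. The signal condition in Theorem 2 is then replaced by the one that selector needs.

Problem (8) is a convex quadratic program, similar to the variance minimization of Javanmard and Montanari (2014). Its size is polynomial in $n$ when $d$ is fixed, and polynomial in $d$ when $k$ is bounded. The standard error of $\widehat\beta_a$ is $(\widehat v_a/n)^{1/2}$. None of the tuning sequences depends on the unknown distribution.

## 3 Local minimax efficiency

We now show that no further equations, and no method of another kind, can improve on $V$ uniformly near a given distribution. Following Koshevnik and Levit (1976), we take the maximum risk over a fixed neighborhood and then shrink the neighborhood.

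Let $P$ be the distribution of $O$. Let $\mathcal N_\rho$ contain the distributions in model (1) that have the same $d$, $S$ and $\Sigma_{uu}$, satisfy (a)–(d) with $2L$ in place of $L$, and give $O$ a law within total variation distance $\rho$ of $P$. Let $\Lambda$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. For an estimate $\widehat\theta$ of $a^{\mathrm T}\beta_S$, put

$$
\mathcal R_{n,\rho}(\widehat\theta)=\sup_{P'\in\mathcal N_\rho}E_{P'}\Lambda[\sqrt n\{\widehat\theta-a^{\mathrm T}\beta_S(P')\}].
$$

**Theorem 3** *Suppose that the assumptions of Theorem 1 and condition (f) hold. For every unit vector $a$,*
$$
\lim_{\rho\downarrow0}\liminf_{n\to\infty}\inf_{\widehat\theta}\mathcal R_{n,\rho}(\widehat\theta)
=\lim_{\rho\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\rho}(\widehat\beta_a)
=E\Lambda\{N(0,a^{\mathrm T}Va)\}.
$$
*The infimum is over all estimates, including those that know $S$.*

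The difficulty in the lower bound is that a perturbation of $P$ that respects (3) need not come from any distributions of $X$, $\varepsilon$ and $U$. The proof adds a small noise whose characteristic function has compact support. The perturbation can then be deconvolved exactly into signed measures. A small contamination turns these into a path of probability distributions, at a vanishing cost in information.

The bound has a closed form in an important case.

**Corollary 1** *Under the assumptions of Theorem 1, suppose that $\Sigma_{uu}$ is nonsingular and that $(\widetilde X,\varepsilon)$ is independent of $Z$. Then $V=V_{\rm lin}$. Moreover, $V=V_{\rm or}$ if and only if $\Sigma_{S^cS}=\Omega_{S^cS}\Omega_{SS}^{-1}\Sigma_{SS}$.*

If all covariates are active in this setting, corrected least squares has the efficient covariance, even when $X$ is nonnormal and the variance of $\varepsilon$ depends on $\widetilde X$. Without measurement error, weighting improves on least squares under such heteroscedasticity (Chamberlain, 1992). Under the conditions of Theorem 3 and Corollary 1, an arbitrarily small measurement error of unknown distribution removes that gain.

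## 4 Examples

**Example 1** (an inactive covariate). Let $d=2$ and $\beta=(1,0)^{\mathrm T}$. Let $X$, $U_1$, $U_2$ and $\varepsilon$ be centered, nondegenerate normal variables, independent of each other and of a uniform $Z$. Suppose that $X_1$, $U_1$, $\varepsilon$ and $W_2$ have variance one, and that $\operatorname{cov}(X_1,W_2)=1/\sqrt2$. Then

$$
\Omega=\begin{pmatrix}5&\sqrt2\\ \sqrt2&2\end{pmatrix},\qquad \Sigma_{\cdot S}=\begin{pmatrix}1\\1/\sqrt2\end{pmatrix}.
$$

Thus $V_{\rm or}=5$, while Corollary 1 gives $V=V_{\rm lin}=3.2$.

**Example 2** (skewness that changes with $Z$). Let $d=s=1$, let $Z$ be uniform, and let $X=\operatorname{sgn}(Z-1/2)X_0$. Here $X_0$ is a gamma variable with shape $\theta$, standardized to mean zero and variance one. Let $U\sim N(0,\sigma_u^2)$ and $\varepsilon\sim N(0,\sigma^2)$, with $X_0,Z,U,\varepsilon$ independent. Put $\tau^2=\sigma^2+\beta^2\sigma_u^2$. Section A.4 shows that

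$$
\begin{aligned}
V_{\rm or}=V_{\rm lin}&=\tau^2(1+\sigma_u^2)+\beta^2\sigma_u^4,\\
V&\le\tfrac32\tau^2+\theta\{\tfrac12\tau^2(1+\sigma_u^2)^2+\beta^2\sigma_u^4(1+\sigma_u^2)\}.
\end{aligned} \tag{9}
$$

Hence $\limsup_{\theta\to0}V/V_{\rm or}\le3/\{2(1+\sigma_u^2)\}$, which can be arbitrarily small. Both $\operatorname{var}(X|Z)$ and $E(g^2|Z)$ are constant here, so weighting the corrected normal equation by functions of $Z$ gains nothing.

## 5 Discussion

In model (1), the oracle property does not imply efficiency. The efficient covariance is (5), and the corrected normal equations together with (3) suffice to attain it.

The results have several limits. Optimality is proved only for fixed $d$. It refers to the neighborhoods $\mathcal N_\rho$, which do not restrict the smoothness of $E(X|Z)$. Our least favorable paths start near $P$, and we do not claim that $V$ equals the tangent space bound at $P$ itself. For growing $d$, the range of $s$ in Theorem 2 is narrower than in the best oracle results for linear models. We have not treated estimation of $\Sigma_{uu}$ from replicates. The tuning exponents were chosen to simplify the proofs, and finite sample behavior remains to be studied.

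## Appendix

Put $F=1+|Y|+\|W\|_\infty$ and let $L\ge3$. The conditions are as follows.

(a) $Z$ has a density on $[0,1]$ that is at least $1/L$, and $\nu$ is Lipschitz with constant $L$.

(b) $EF^8\le L$ and $\|\beta\|_1\le L$.

(c) $\lambda_{\min}(\Sigma)\ge1/L$ and $\sigma^2(X,Z)\ge1/L$.

(d) $s\le L$ and $\log d\le L$.

(e) $E(\varepsilon^2|Z)$ is bounded.

(f) All moments of $F$ are finite. Given $T$, the response and the error-prone coordinates of $W$ have a joint Lebesgue density. For each frequency $t$, $E\{\exp(it^{\mathrm T}W)|T\}$ is not almost surely zero. The error-prone block of $\Sigma_{uu}$ is nonsingular, and $S$ contains an error-prone coordinate.

We write $x\lesssim y$ if $x\le(L\log n)^Cy$ for an absolute constant $C$. We write $x\lesssim_py$ if this holds with probability tending to one. Only finitely many such constants occur, so $c_0$ can be chosen to make every hidden factor $O(n^{1/1000})$. The entrywise maximum norm is $\|\cdot\|_{\max}$.

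We use Nemirovski's inequality (Dümbgen et al., 2010). For independent centered vectors $\xi_i\in\mathbb R^q$, it states that

$$
E\Big\|\sum_i\xi_i\Big\|_\infty^2\le C\log(2q)\sum_iE\|\xi_i\|_\infty^2. \tag{A.1}
$$

Let $f^\circ=f-E(f|\text{cell})$ and $F_1=F+E(F|\text{cell})$. Let $\psi_n$ be the real vector formed from the $g_j$ and the functions (4) of order $k$, with $f^\circ$ in place of $\widetilde f$ throughout. The logarithm of its length is $\lesssim1$. Each entry has mean zero and is the sum of a term $\alpha(W,Z)e$ and a function of $(W,Z)$. For any linear combination $\psi$ of entries, conditioning on $(X,Z,U)$ gives

$$
E(\psi\ell_0)=E(\alpha X_S),\qquad E\psi^2\ge E\alpha^2/L. \tag{A.2}
$$

The same holds with the original centering. Define

$$
G_n=E\psi_n\ell_0^{\mathrm T},\qquad\Omega_n=E\psi_n\psi_n^{\mathrm T},\qquad v_n=\min\{w^{\mathrm T}\Omega_nw:\ G_n^{\mathrm T}w=a,\ \|w\|_1\le R/2\}.
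$$

The rows of $G_n$ belonging to $g_S$ form the $S\times S$ block of $\Sigma_n=EX^\circ X^{\circ\mathrm T}\ge\Sigma$. Weights on these rows alone satisfy the equality constraint with $\|w\|_1\le L^{3/2}$. Thus $v_n$ is well defined for large $n$.

**Lemma 1** *Assume (a)–(d) with $L\le n^{c_0}$. Let $I$ be $I_1$, $I_2$ or the full sample. Let $\mathcal F$ be a set of functions bounded in modulus by $LF$, with $\log|\mathcal F|\lesssim1$. Let $\mathcal E$ be the event that every $n_c\ge|I|/(2LK)$. Then $P(\mathcal E)\to1$, and for $f,r\in\mathcal F$,*

$$
E\{|\widehat C_I(f,r)-\mathbb P_If^\circ r^\circ|^21_{\mathcal E}\}\lesssim n^{-4/3}. \tag{A.3}
$$

*If $\overline{f^\circ}$ denotes the sample cell mean of $f^\circ$, then*

$$
\max_f\mathbb P_I|\overline{f^\circ}|^2+\max_{f,r}|\widehat C_I(f,r)-Ef^\circ r^\circ|+\max_f|\mathbb P_If-Ef|\lesssim_pn^{-1/3}. \tag{A.4}
$$

**Proof.** Each cell has probability at least $1/(LK)$. The Chernoff bound gives $P(\mathcal E)\to1$. It also follows that $\sum_cE(F_1^4|c)\le LK\,EF_1^4\lesssim K$. On $\mathcal E$,

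$$
\widehat C_I(f,r)-\mathbb P_If^\circ r^\circ=-\frac1{|I|}\sum_c\frac1{n_c-1}\sum_{i\ne j\in c}f_i^\circ r_j^\circ. \tag{A.5}
$$

Given the cell labels, the summands are centered, and those belonging to different unordered pairs are uncorrelated. The conditional second moment of (A.5) is therefore at most $4|I|^{-2}\sum_cE(|f^\circ|^2|c)E(|r^\circ|^2|c)\lesssim K/n^2$. This proves (A.3).

Applying (A.1) within each cell gives $E\max_f\mathbb P_I|\overline{f^\circ}|^2\lesssim K/n$. The modulus of (A.5) is at most

$$
2(\mathbb P_I|\overline{f^\circ}|^2\,\mathbb P_I|\overline{r^\circ}|^2)^{1/2}+\frac{L^2\,\mathbb P_IF_1^2}{\min_cn_c-1},
$$

which is $\lesssim_pn^{-1/3}$ uniformly in $f$ and $r$. By (A.1), the averages $\mathbb P_If^\circ r^\circ$ and $\mathbb P_If$ differ from their means by $\lesssim_pn^{-1/2}$, again uniformly. ∎

**Lemma 2** *Assume (a)–(d) with $L\le n^{c_0}$, and carry out Steps 2 and 3 with $S$ in place of $\widehat S$. Then*

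$$
\|G_n^{\mathrm T}\widehat w-a\|=o_p(1),\qquad \widehat v_a=\{1+o_p(1)\}\widehat w^{\mathrm T}\Omega_n\widehat w,\qquad \widehat v_a\le\{1+o_p(1)\}v_n.
$$

*Moreover,*

$$
\widehat\beta_a-a^{\mathrm T}\beta_S=\mathbb P_{I_2}\widehat w^{\mathrm T}\psi_n+o_p\{(\widehat v_a/n)^{1/2}\}, \tag{A.6}
$$

*and $(n/\widehat v_a)^{1/2}(\widehat\beta_a-a^{\mathrm T}\beta_S)\xrightarrow{D}N(0,1)$.*

**Proof.** Put $r=Y-W^{\mathrm T}\beta$. Then $|r|\le LF$ and $r^\circ=e+\nu^\circ$, with $|\nu^\circ|\le L/K$.

By (A.4), the row of $\widehat G_I$ for (6) approximates $E(W_j^\circ W_S)-(\Sigma_{uu})_{Sj}=E(W_j^\circ X_S)$. The row for (7) approximates $E(\alpha W_S)$, where $\alpha=\varphi_Bf_A^\circ-\varphi_Af_B^\circ$. By (2), $E(\alpha U)=0$, so this equals $E(\alpha X_S)$. Also, the quantities (6) at $b=\beta$ are uniformly $\lesssim_pn^{-1/3}$. Using (A.2) and (c), we obtain

$$
\|\widehat G_I-G_n\|_{\max}+\|\check\beta-\beta\|_1\lesssim_pn^{-1/3}. \tag{A.7}
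$$

Next, $\max_iF_1(O_i)\lesssim_pn^{1/8}$ by (b). By (A.4) and (A.7), the estimates of $f^\circ$ and $e$ in Step 2 have errors $\lesssim_pn^{-1/6}$ in $L_2(\mathbb P_{I_1})$. Their products, and hence all the estimated entries of $\psi_n$, have errors $\lesssim_pn^{1/8-1/6}$. Since $\|\psi_n\|_\infty\lesssim F_1^2$, inequality (A.1) applies to the entries of $\psi_n\psi_n^{\mathrm T}$. Together these bounds give $\|\widehat\Omega-\Omega_n\|_{\max}\lesssim_pn^{-1/24}$. Therefore

$$
\sup_{\|w\|_1\le R}|w^{\mathrm T}(\widehat\Omega-\Omega_n)w|\lesssim_pn^{1/50-1/24}. \tag{A.8}
$$

Let $w$ attain $v_n$. The rows of $\widehat G_{I_1}$ belonging to $g_S$ form a matrix with smallest eigenvalue at least $1/(2L)$, with probability tending to one. By (A.7), we can change the corresponding entries of $w$ by $\lesssim_pRn^{-1/3}$ in $\ell_1$ norm to make it feasible for (8). Thus $\widehat v_a-v_n\lesssim_pn^{1/50-1/24}$. Also $\|G_n^{\mathrm T}\widehat w-a\|\lesssim_pRn^{-1/3}$.

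For every $w$, the Cauchy–Schwarz inequality gives $\|G_n^{\mathrm T}w\|^2\le(w^{\mathrm T}\Omega_nw)E\|\ell_0\|^2$, and $E\|\ell_0\|^2\lesssim1$. So $1/v_n\lesssim1$ and $1/(\widehat w^{\mathrm T}\Omega_n\widehat w)\lesssim_p1$. With (A.8), this proves the first three assertions.

Because $M_I$ is affine and $\widehat G_{I_1}^{\mathrm T}\widehat w=a$,

$$
\widehat\beta_a-a^{\mathrm T}\beta_S=\widehat w^{\mathrm T}M_{I_2}(\beta)+\widehat w^{\mathrm T}(\widehat G_{I_1}-\widehat G_{I_2})(\check\beta-\beta)_S.
$$

The last term is $\lesssim_pRn^{-2/3}$ in absolute value. By (A.3) and $|\nu^\circ|\le L/K$, we may replace $\widehat C_{I_2}(f,r)$ by $\mathbb P_{I_2}f^\circ e$ with $L_2$ error $\lesssim n^{-2/3}$ on $\mathcal E$. Expand the products in (7) around $(C_A,\varphi_B)$ and $(C_B,\varphi_A)$, and use (3). Each entry of $M_{I_2}(\beta)-\mathbb P_{I_2}\psi_n$ then has $L_1$ norm $\lesssim n^{-2/3}$ on $\mathcal E$. Since $\widehat w$ is independent of the observations in $I_2$, the total remainder is $\lesssim_pRn^{-2/3}$. This proves (A.6).

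Given the observations in $I_1$, the variable $\widehat w^{\mathrm T}\psi_n$ has mean zero and third absolute moment $\lesssim R^3$. The Berry–Esseen theorem and $|I_2|/n\to1$ give the normal limit. ∎

**Lemma 3** *Let $P$ satisfy the assumptions of Theorem 1, and let $P_n\in\mathcal N_{\rho_n}$ with $\rho_n\to0$. Then $\beta(P_n)\to\beta(P)$. The quantity $v_n$, computed under $P_n$, satisfies $\limsup v_n\le a^{\mathrm T}Va$.*

**Proof.** Let $\mathcal G_n$ be generated either by the cells or by $Z$, and let $D_n=dP_n/dP$ on $\mathcal G_n$. Then $E|D_n-1|\to0$. For fixed $f$ with $|f|\le F$,

$$
E|D_nE_{P_n}(f|\mathcal G_n)-E(f|\mathcal G_n)|\le\int F\,d|P_n-P|\to0.
$$

As the cells shrink, $E(f|\mathcal G_n)\to E(f|Z)$ in $L_2$. Hence $E_{P_n}(f|\mathcal G_n)\to E(f|Z)$ in $P$-probability.

Couple $P_n$ and $P$ so that the observations agree with probability tending to one. Condition (b) supplies uniform integrability. It follows that $\Sigma$ and $\beta=\Sigma^{-1}E\widetilde WY$ converge. So do the entries of $G_n$ and $\Omega_n$ for each fixed finite set of equations, and their limits are the values under $P$ with centering given $Z$.

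The function $\psi_*=a^{\mathrm T}V\ell$ lies in $\mathcal H$, and it satisfies $E\psi_*\ell_0=a$ and $E\psi_*^2=a^{\mathrm T}Va$. Approximate it in $L_2$ by a finite combination of the generators of $\mathcal H$. Adjust the coefficients of $g_S$ so that $G_n^{\mathrm T}w=a$. For large $n$, these weights are feasible for $v_n$. The limit of $w^{\mathrm T}\Omega_nw$ approaches $a^{\mathrm T}Va$ as the approximation improves. ∎

### A.1 Proof of Theorem 1

We prove (A) under the more general assumptions of Theorem 2. By (A.4), $\beta$ is feasible in Step 1 with probability tending to one. Let $\Delta$ be the solution minus $\beta$. Minimality gives $\|\Delta\|_1\le2L$ and $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Feasibility and (A.4) give $\|\Sigma_n\Delta\|_\infty\lesssim_pn^{-1/4}$. Since

$$
\|\Delta\|_2^2/L\le\Delta^{\mathrm T}\Sigma_n\Delta\le2\sqrt s\,\|\Delta\|_2\|\Sigma_n\Delta\|_\infty,
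$$

we have $\|\Delta\|_2=o_p(n^{-1/5})$. Thresholding therefore recovers $S$. From now on we may replace $\widehat S$ by $S$.

By (A.2), $Eg\ell_0^{\mathrm T}=\Sigma_{\cdot S}$ and $\Omega$ is positive definite. The projections of $\ell_0\in L_2$ on the nested spaces $\operatorname{span}(g_S)\subset\operatorname{span}(g)\subset\mathcal H$ have covariances $V_{\rm or}^{-1}$, $V_{\rm lin}^{-1}$ and $V^{-1}$. This proves (C).

For (B), let $\widehat\psi=\widehat w^{\mathrm T}\psi_n$, and take expectations with $\widehat w$ held fixed. Lemmas 2 and 3 give

$$
E\widehat\psi^2\le a^{\mathrm T}Va+o_p(1),\qquad E\widehat\psi\ell_0=a+o_p(1).
$$

Let $\widehat\alpha$ be the coefficient of $e$ in $\widehat\psi$, and put $c_n(Z)=E(\widehat\alpha|Z)$. Then $\widehat\psi-c_n(Z)e\in\mathcal H$. The function $c_n$ has mean zero on each cell, and $Ec_n^2=O_p(1)$ by (A.2). By (e), the function $\gamma(Z)=E\{e(\ell-\ell_0)|Z\}$ is square integrable. Since $\ell-\ell_0$ is orthogonal to $\mathcal H$,

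$$
E\widehat\psi(\ell-\ell_0)=Ec_n\gamma=Ec_n\gamma^\circ=o_p(1).
$$

It follows that

$$
E(\widehat\psi-a^{\mathrm T}V\ell)^2=E\widehat\psi^2-a^{\mathrm T}Va+o_p(1)=o_p(1).
$$

Apply this and (A.6) to each coordinate vector $a$. Since $|I_1|/n\to0$, we obtain the stated expansion. The same display and Lemma 2 give the limit of $\widehat v_a$. ∎

### A.2 Proof of Theorem 2

Part (A) follows from the first paragraph of Section A.1 and Lemma 2.

Under the assumption in (B), $|W_j^\circ-\widetilde W_j|\le L/K$. The blocks of $G_n$ and $\Omega_n$ belonging to $g$ therefore differ entrywise from $\Sigma_{\cdot S}$ and $\Omega$ by $\lesssim n^{-2/3}$. Take the minimizer in (B) and give weight zero to the other equations. A change of $\lesssim Rn^{-2/3}$ in its $S$ entries makes it feasible for $v_n$. So $v_n$ exceeds the minimum in (B) by $\lesssim R^2n^{-2/3}$. Lemma 2 and $1/v_n\lesssim1$ give the first inequality. For the second, take $w_S=\Sigma_{SS}^{-1}a$ and $w_{S^c}=0$, for which $\|w\|_1\le L^{3/2}\le R/4$ when $n$ is large. ∎

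### A.3 Proof of Theorem 3

Consider any sequence $P_n\in\mathcal N_{\rho_n}$ with $\rho_n\to0$. By Lemma 3, the nonzero coefficients stay away from zero, so selection is consistent. By Lemmas 2 and 3, the studentized error is asymptotically standard normal and $\widehat v_a\le a^{\mathrm T}Va+o_p(1)$. Hence the middle expression in the theorem is at most $E\Lambda\{N(0,a^{\mathrm T}Va)\}$. It remains to bound the first expression from below.

Put $b=Va$ and $\chi=b^{\mathrm T}\ell$. Then

$$
E\chi=0,\qquad E\chi^2=a^{\mathrm T}b=a^{\mathrm T}Va,\qquad E\chi\psi=b^{\mathrm T}E\psi\ell_0\quad(\psi\in\mathcal H). \tag{A.9}
$$

Gradients and convolutions below act on the error-prone coordinates only. By (f), $\phi_U(t)=E\exp(it^{\mathrm T}U)$ is infinitely differentiable and never zero. Put $\lambda(t)=-i\beta^{\mathrm T}\nabla\phi_U(t)/\phi_U(t)$, so that $C_A=-\lambda(t)\varphi_A$ by (2).

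**Step 1: an identity for $\chi$.** Let $\dot\nu(Z)=E(\chi e-X_S^{\mathrm T}b|Z)$, which is square integrable by (e). Define

$$
N_t=\chi\{e+\lambda(t)\}-X_S^{\mathrm T}b-\dot\nu(Z).
$$

The choice of $\dot\nu$ gives

$$
E\chi\{\widetilde f_Ae+\lambda(t)f_A\}-E\widetilde f_AX_S^{\mathrm T}b=E(N_tf_A).
$$

Applying (A.9) and (A.2) to (4) therefore yields

$$
\varphi_BE(N_tf_A)=\varphi_AE(N_tf_B)
$$

for all dyadic frequencies and all sets $A,B$ of Section 2.1. These sets form a generating $\pi$-system that contains the whole space. By (f), one of them has $\varphi_B\ne0$. So there is a number $\mu(t)$ such that

$$
E[\{N_t+\mu(t)\}\exp(it^{\mathrm T}W)1_A(T)]=0\quad\text{for all Borel sets }A. \tag{A.10}
$$

Let $W^*$ have the conditional law of $W$ given $T$, and be conditionally independent of all other variables. Equation (A.10) implies

$$
\mu(t)=-\frac{E[N_t\exp\{it^{\mathrm T}(W-W^*)\}]}{E\,|E\{\exp(it^{\mathrm T}W)|T\}|^2}.
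$$

The denominator is positive and is the characteristic function of $W-W^*$. All moments of $X$, $W$ and $e$ are finite, and $\chi,\dot\nu\in L_2$. This formula thus defines an infinitely differentiable function of all frequencies, with $\mu(-t)=\overline{\mu(t)}$. By continuity, (A.10) holds for every $t$.

Take $A$ to be the whole space. Since $EN_0=0$, we have $\mu(0)=0$. Differentiating at zero gives

$$
\nabla\mu(0)=-iE\{W(\chi e-X_S^{\mathrm T}b-\dot\nu)\}=-i(E\chi g-\Sigma_{\cdot S}b)=0
$$

on the error-prone coordinates.

Let $\beta_*\ne0$ be the error-prone part of $\beta$, and set

$$
\vartheta(t)=i\int_0^{t^{\mathrm T}\beta_*/\|\beta_*\|^2}\mu(t-v\beta_*)\,dv.
$$

This function is infinitely differentiable and satisfies

$$
\beta^{\mathrm T}\nabla\vartheta=i\mu,\qquad\vartheta(-t)=\overline{\vartheta(t)},\qquad\vartheta(t)=O(\|t\|^3)\ \text{ as }t\to0. \tag{A.11}
$$

**Step 2: deconvolution.** Take a nonzero, real, even, smooth function with compact support. Square its Fourier transform and normalize the result to a density. After a linear change of variables, we obtain a vector $\xi$ on the error-prone coordinates with mean zero, covariance $\Sigma_{uu}$ and all moments finite. Its characteristic function has compact support. Its density is analytic, and so is positive almost everywhere.

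Let $\zeta_1,\zeta_2$ be standard normal, with $\xi,\zeta_1,\zeta_2$ independent of each other and of everything else. Fix $\delta>0$, and let $P_\delta$ be the law of

$$
O_\delta=(Y+\delta\zeta_1+\delta\zeta_2,\ W+\delta\xi,\ Z).
$$

Let $Q$ be the law of $(Y+\delta\zeta_1,X,Z)$, and let $\Pi$ be the law of $U$. For finite signed measures $Q'$ on $(y,x,z)$ and $\Pi'$ on $u$, write $Q'\circ\Pi'$ for the image of $Q'\otimes\Pi'\otimes\operatorname{law}(\xi,\zeta_2)$ under

$$
(y+\delta\zeta_2,\ x+u+\delta\xi,\ z).
$$

Thus $P_\delta=Q\circ\Pi$. Put

$$
\epsilon=y-x^{\mathrm T}\beta-\nu(z),\qquad\chi_0=\chi-\{X_S^{\mathrm T}b+\dot\nu(Z)\}\zeta_1/\delta.
$$

We construct real signed measures $\dot Q$ and $\dot\Pi$, with all absolute moments finite, that have three properties:

1. $\dot\Pi$ integrates every polynomial of degree at most two to zero.
2. $\dot Q$ has total mass zero, and $\int\epsilon f(x,z)\,d\dot Q=0$ for all bounded $f$.
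3. $\dot Q\circ\Pi+Q\circ\dot\Pi=E(\chi_0;\,O_\delta\in\cdot)$.

Choose a real, even, smooth, compactly supported function $\omega$ that equals one on an open set $\mathcal O$ containing the support of the characteristic function of $\delta\xi$. Let $\dot\Pi$ have Fourier transform $\omega\phi_U\vartheta$. It has a real Schwartz density, and property 1 follows from (A.11).

For a signed measure $Q'$ and a smooth, compactly supported $m(t)$, let $m\star Q'$ be the convolution of $Q'$ in $x$, at fixed $(y,z)$, with the Schwartz function whose transform is $m$. Define

$$
Q^\chi=E\{\chi_0;\,(Y+\delta\zeta_1,W,Z)\in\cdot\},\qquad\dot Q_1=(\omega/\phi_U)\star Q^\chi-(\omega\vartheta)\star Q.
$$

These measures are real and have all absolute moments finite. Since $\omega=1$ on $\mathcal O$, taking Fourier transforms shows that $\dot Q_1$ satisfies property 3. Its total mass is $E\chi_0-\vartheta(0)=0$.

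To examine property 2, write

$$
\mathsf F Q'=\int\exp(it^{\mathrm T}x)1_A(T)\,dQ',\qquad\mathsf D Q'=\int\epsilon\exp(it^{\mathrm T}x)1_A(T)\,dQ'.
$$

Direct calculation gives $\mathsf D(m\star Q')=m\,\mathsf DQ'+i(\beta^{\mathrm T}\nabla m)\,\mathsf FQ'$. We also have

$$
\mathsf DQ=0,\qquad\mathsf FQ=p_A,\qquad\mathsf DQ^\chi=E(N_0f_A),\qquad\mathsf FQ^\chi=E(\chi f_A),
$$

and $i\beta^{\mathrm T}\nabla(1/\phi_U)=\lambda/\phi_U$. For $t\in\mathcal O$, (A.10) and (A.11) now give

$$
\mathsf D\dot Q_1=\frac{E(N_tf_A)}{\phi_U(t)}-i(\beta^{\mathrm T}\nabla\vartheta)p_A=-\mu p_A+\mu p_A=0. \tag{A.12}
$$

The frequencies outside $\mathcal O$ need a correction. Let $\varrho$ be the $(x,z)$-marginal of the signed measure $\epsilon\,d\dot Q_1$. Let $J$ be the unit mass at $y=1$ minus the unit mass at $y=0$, and put

$$
\dot Q=\dot Q_1-J\otimes\varrho.
$$

Since $\int dJ=0$ and $\int y\,dJ=1$, property 2 holds. By (A.12), $\mathsf F\varrho$ vanishes on $\mathcal O$. Hence $(J\otimes\varrho)\circ\Pi=0$, and property 3 is preserved. None of these operations changes $T$, so the $T$-marginal of $|\dot Q|$ is absolutely continuous with respect to the law of $T$.

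**Step 3: a path inside the model.** We need probability measures $H$ and $\Gamma$ with all moments finite, and a constant $c$, such that

$$
|\dot Q|\le cH,\qquad|\dot\Pi|\le c\Gamma.
$$

To obtain $H$, symmetrize $|\dot Q|+Q$ in $\epsilon$ and normalize it. Average the result with the law that has the same $(x,z)$-marginal and an independent $\epsilon\sim N(0,2)$. Under $H$, given $(x,z)$, $\epsilon$ has mean zero and variance at least one.

To obtain $\Gamma$, mix a small multiple of the symmetrized $|\dot\Pi|$ with a centered normal law, chosen so that the total covariance is $\Sigma_{uu}$. This is possible because the error-prone block is nonsingular.

For small $\eta>0$ and $|h|\le\eta/(2c)$, put

$$
Q_h=(1-\eta)Q+\eta H+h\dot Q,\qquad\Pi_h=(1-\eta)\Pi+\eta\Gamma+h\dot\Pi.
$$

These are probability measures. By properties 1 and 2, $\Pi_h$ has mean zero and covariance $\Sigma_{uu}$, and $\epsilon$ has conditional mean zero under $Q_h$.

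Choose a smooth $\nu_1$ with $E(\nu_1-\dot\nu)^2\le\delta^4$, and put $\kappa(x,z)=x_S^{\mathrm T}b+\nu_1(z)$. Draw $(y,x,z)\sim Q_h$ and $u\sim\Pi_h$ independently. Let $P^{(h)}$ be the law of

$$
(y+h\kappa(x,z)+\delta\zeta_2,\ x+u+\delta\xi,\ z).
$$

This law follows model (1), with coefficients $\beta_S+hb$, baseline $\nu+h\nu_1$, and measurement error covariance $(1+\delta^2)\Sigma_{uu}$.

**Step 4: the information along the path.** The observation is a fixed function of $(y,x,z,u,\xi,\zeta_2+h\kappa/\delta)$. The law of this vector is differentiable in quadratic mean at $h=0$, with score

$$
d\dot Q/dQ_0+d\dot\Pi/d\Pi_0+\kappa\zeta_2/\delta.
$$

Indeed, the first two terms are bounded, and the third comes from a square integrable normal shift. A measurable image of such a family is again differentiable in quadratic mean, and its score is the conditional expectation of the original score (van der Vaart, 1998, Lemma 25.34). Denote the score of $P^{(h)}$ by $\dot p$.

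For a signed measure, let $\|\cdot\|_0$ be the $L_2(P^{(0)})$ norm of its density with respect to $P^{(0)}$. We split the measure $\dot p\,dP^{(0)}$ into three parts.

The first part comes from the uncontaminated components. By property 3 and the exchangeability of $\zeta_1$ and $\zeta_2$, it equals

$$
(1-\eta)E\Big[\chi+\{(1-\eta)\kappa(X,Z)-X_S^{\mathrm T}b-\dot\nu(Z)\}\frac{\zeta_2}\delta;\ O_\delta\in\cdot\Big].
$$

Since $P^{(0)}\ge(1-\eta)^2P_\delta$, Jensen's inequality bounds its norm by the $L_2$ norm of the random variable inside the brackets. As $\eta\to0$, this bound has limit at most $(E\chi^2)^{1/2}+\delta$.

The second part is $\eta(\dot Q\circ\Gamma+H\circ\dot\Pi)$. Its absolute value is at most $2c\eta\,H\circ\Gamma$. Given $T$, the law $H\circ\Gamma$ has a Lebesgue density, and $P_\delta$ has one that is positive almost everywhere. With the last observation of Step 2, this gives $H\circ\Gamma\ll P_\delta$. Let $D=d(H\circ\Gamma)/dP_\delta$. Because $P^{(0)}\ge(1-\eta)^2P_\delta+\eta^2H\circ\Gamma$, the squared norm of the second part is at most

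$$
4c^2\int\frac{\eta^2D}{(1-\eta)^2+\eta^2D}\,d(H\circ\Gamma).
$$

The integrand is bounded by one, so this tends to zero as $\eta\to0$.

The third part is the contribution of $\kappa\zeta_2/\delta$ on the event that $H$ or $\Gamma$ is drawn. By Jensen's inequality, its squared norm is at most $\eta\delta^{-2}\int\kappa^2\,d(H+Q)$, which also tends to zero.

For fixed $\delta$ and all sufficiently small $\eta$, we conclude that

$$
\Big(\int\dot p^2\,dP^{(0)}\Big)^{1/2}\le(a^{\mathrm T}Va)^{1/2}+2\delta. \tag{A.13}
$$

**Step 5: conclusion.** Divide the error-prone coordinates by $(1+\delta^2)^{1/2}$. This restores the measurement error covariance to $\Sigma_{uu}$ and leaves the information and the support unchanged. The derivative of the target along the path becomes $a^{\mathrm T}b+O(\delta^2)$.

Fix $\rho>0$. By the density assumption in (f) and the continuity of translations and dilations in $L_1$, the rescaled $P_\delta$ tends to $P$ in total variation as $\delta\to0$. The eighth moment of $F$ converges as well. Choose $\delta$ small, then $\eta$ small, and then restrict $h$ to a small interval around zero. The rescaled path then lies within distance $\rho$ of $P$, and it satisfies (b) and the Lipschitz bound with constant $2L$.

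The inequality $Q_h\ge(1-\eta)Q$ preserves, with constant $2L$, the lower bounds on the density of $Z$ and on $\Sigma$. The measure $\eta H+h\dot Q$ lies between $\eta H/2$ and $3\eta H/2$. The conditional variance of $\epsilon$ under $Q_h$ is therefore at least $\min(1/L,1/3)$. Thus the path lies in $\mathcal N_\rho$.

Give each observation an additional independent $N(\delta h,1)$ variable. This can only lower the minimax risk. It makes the information $\mathcal I$ positive, and by (A.13),

$$
\mathcal I\le\{(a^{\mathrm T}Va)^{1/2}+2\delta\}^2+\delta^2.
$$

We apply Hájek's local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a family that is differentiable in quadratic mean with information $\mathcal I>0$, and a target with derivative $\dot\theta$, it bounds the limiting maximum risk below by $E\Lambda\{N(0,\dot\theta^2/\mathcal I)\}$. Here $\dot\theta=a^{\mathrm T}Va+O(\delta^2)$. Letting $\delta\to0$ gives

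$$
\liminf_{n\to\infty}\inf_{\widehat\theta}\mathcal R_{n,\rho}(\widehat\theta)\ge E\Lambda\{N(0,a^{\mathrm T}Va)\}
$$

for every $\rho>0$. ∎

### A.4 Proofs of Corollary 1 and of (9)

In Corollary 1, $T=Z$. Put

$$
h_1=\exp\{it^{\mathrm T}E(X|Z)\},\qquad h_2=\exp(it^{\mathrm T}\widetilde W),\qquad q_A=E(1_Ah_1).
$$

Then (4) factors as

$$
\{(q_B1_A-q_A1_B)h_1\}\,\{(Eh_2)(h_2-Eh_2)e-E(h_2e)h_2\}.
$$

The first factor is a function of $Z$ with mean zero, and it is independent of $(\widetilde X,U,\varepsilon)$. So (4) is orthogonal to $g$. By (A.2) it is also orthogonal to $\ell_0$, because $E(\alpha X_S)=E(\alpha\widetilde X_S)=0$. Therefore $\ell=\Sigma_{S\cdot}\Omega^{-1}g$ and $V=V_{\rm lin}$. Equality with $V_{\rm or}$ holds exactly when $\ell$ lies in the span of $g_S$. This means that the rows of $\Omega^{-1}\Sigma_{\cdot S}$ outside $S$ vanish, which is the stated condition.

In Example 2, normal integration by parts gives, for every polynomial $\alpha$,

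$$
E\{\alpha(W)e+\beta\sigma_u^2\alpha'(W)\}^2=\tau^2E\alpha(W)^2+\beta^2\sigma_u^4E\alpha'(W)^2. \tag{A.14}
$$

Taking $\alpha(W)=W$ gives $V_{\rm or}$.

Condition (f) holds in this example, so Step 1 of Section A.3 applies with $b=1$ and $\chi=\ell$. Here $\lambda(t)=i\beta\sigma_u^2t$. Differentiate (A.10) twice at zero, and subtract the equation for $\{Z\le1/2\}$ from the equation for $\{Z>1/2\}$. The terms in $\mu''(0)$ cancel. What remains is $E\ell\psi=EX_0^3=2\theta^{-1/2}$, where

$$
\psi=\operatorname{sgn}(Z-1/2)\{(W^2-EW^2)e+2\beta\sigma_u^2W\}.
$$

The Cauchy–Schwarz inequality gives $V=1/E\ell^2\le\theta E\psi^2/4$. By (A.14),

$$
E\psi^2=\tau^2\{6/\theta+2(1+\sigma_u^2)^2\}+4\beta^2\sigma_u^4(1+\sigma_u^2).
$$

This proves (9). ∎

## References

Belloni, A., Chernozhukov, V. and Kaul, A. (2017), "Confidence Bands for Coefficients in High Dimensional Linear Models with Error-in-Variables," arXiv:1703.00469.

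Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017), "Linear and Conic Programming Estimators in High Dimensional Errors-in-Variables Models," *Journal of the Royal Statistical Society, Series B*, 79, 939–956.

Ben-Moshe, D., D'Haultfœuille, X. and Lewbel, A. (2017), "Identification of Additive and Polynomial Models of Mismeasured Regressors without Instruments," *Journal of Econometrics*, 200, 207–222.

Bickel, P. J. and Ritov, Y. (1987), "Efficient Estimation in the Errors in Variables Model," *The Annals of Statistics*, 15, 513–540.

Breusch, T., Qian, H., Schmidt, P. and Wyhowski, D. (1999), "Redundancy of Moment Conditions," *Journal of Econometrics*, 91, 89–111.

Carrasco, M. and Florens, J.-P. (2000), "Generalization of GMM to a Continuum of Moment Conditions," *Econometric Theory*, 16, 797–834.

Chamberlain, G. (1992), "Efficiency Bounds for Semiparametric Regression," *Econometrica*, 60, 567–596.

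Chen, J., Gu, J. and Kwon, S. (2025), "Empirical Bayes Shrinkage (Mostly) Does Not Correct the Measurement Error in Regression," arXiv:2503.19095.

Datta, A. and Zou, H. (2017), "CoCoLasso for High-Dimensional Error-in-Variables Regression," *The Annals of Statistics*, 45, 2400–2426.

Dümbgen, L., van de Geer, S. A., Veraar, M. C. and Wellner, J. A. (2010), "Nemirovski's Inequalities Revisited," *The American Mathematical Monthly*, 117, 138–160.

Fan, J. and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Fuller, W. A. (1987), *Measurement Error Models*, New York: Wiley.

Garcia, T. P. and Ma, Y. (2017), "Simultaneous Treatment of Unspecified Heteroskedastic Model Error Distribution and Mismeasured Covariates for Restricted Moment Models," *Journal of Econometrics*, 200, 194–206.

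Hansen, L. P. (1982), "Large Sample Properties of Generalized Method of Moments Estimators," *Econometrica*, 50, 1029–1054.

Javanmard, A. and Montanari, A. (2014), "Confidence Intervals and Hypothesis Testing for High-Dimensional Regression," *Journal of Machine Learning Research*, 15, 2869–2909.

Koshevnik, Yu. A. and Levit, B. Ya. (1976), "On a Non-parametric Analogue of the Information Matrix," *Theory of Probability and Its Applications*, 21, 738–753.

Lewbel, A. (2012), "Using Heteroscedasticity to Identify and Estimate Mismeasured and Endogenous Regressor Models," *Journal of Business and Economic Statistics*, 30, 67–80.

Li, J., Jia, W. and Song, W. (2026), "Corrected Profiled Forward Feature Screening for Ultrahigh Dimensional Partially Linear Models with Measurement Error," arXiv:2612.46830.

Li, M., Li, R. and Ma, Y. (2021), "Inference in High Dimensional Linear Measurement Error Models," *Journal of Multivariate Analysis*, 184, 104759.

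Liang, H., Härdle, W. and Carroll, R. J. (1999), "Estimation in a Semiparametric Partially Linear Errors-in-Variables Model," *The Annals of Statistics*, 27, 1519–1535.

Liang, H. and Li, R. (n.d.), "Variable Selection and Empirical Likelihood based Inference for Measurement Error Data," manuscript.

Liang, H. and Li, R. (2009), "Variable Selection for Partially Linear Models with Measurement Errors," *Journal of the American Statistical Association*, 104, 234–248.

Loh, P.-L. and Wainwright, M. J. (2012), "High-Dimensional Regression with Noisy and Missing Data: Provable Guarantees with Nonconvexity," *The Annals of Statistics*, 40, 1637–1664.

Loh, P.-L. and Wainwright, M. J. (2017), "Support Recovery without Incoherence: A Case for Nonconvex Regularization," *The Annals of Statistics*, 45, 2455–2482.

Ma, Y. and Carroll, R. J. (2006), "Locally Efficient Estimators for Semiparametric Models with Measurement Error," *Journal of the American Statistical Association*, 101, 1465–1474.

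Ma, Y. and Li, R. (2010), "Variable Selection in Measurement Error Models," *Bernoulli*, 16, 274–300.

Rosenbaum, M. and Tsybakov, A. B. (2013), "Improved Matrix Uncertainty Selector," *IMS Collections*, 9, 276–290.

Schennach, S. M. (2004), "Estimation of Nonlinear Models with Measurement Error," *Econometrica*, 72, 33–75.

Tang, C. Y. and Leng, C. (2010), "Penalized High-Dimensional Empirical Likelihood," *Biometrika*, 97, 905–920.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.
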